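# Counting the outliers of spatial-sign covariance matrices for heavy-tailed data with dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the eigenvalues of a spatial-sign covariance matrix that lie at a fixed distance from the Marčenko–Pastur support, when $p/n\to y\in(0,\infty)$ and the scatter matrix $\Sigma$ is well conditioned. The spatial signs are assumed to have bounded marginal moments of some order $q>2$ and weakly concentrated quadratic forms. No independent components are needed. The main result is a counting formula, valid in all spectral gaps at once, which reduces the outliers to explicit matrices built from at most $\lfloor q/(q-2)\rfloor$ observations each.

For $\alpha$-regularly varying independent components with $\alpha>2$, we obtain an explicit set that contains all outliers asymptotically. They fill this set when $2/(\alpha-2)$ is not an integer and $\Sigma$ satisfies a repetition condition. For $2<\alpha<4$ we compute their number on the scale $np\,P(|Z|>\sqrt p)$. Both answers depend on the eigenvectors of $\Sigma$, although the limiting spectral distribution does not. For non-integer $2/(\alpha-2)$ we also find the exact threshold of spatial-sign principal component analysis in the rank-one spiked model.

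**Keywords.** Exact separation, heavy-tailed data, outliers, random matrix theory, self-normalization, spatial-sign covariance matrices.

## 1. Introduction

Principal component analysis reads the structure of a population from a few eigenvalues of a scatter matrix. For heavy-tailed observations $X_1,\dots,X_n\in\mathbb R^p$, a standard choice since Locantore et al. (1999) is the spatial-sign covariance matrix (SCM)
$$
B=\frac1n\sum_{i=1}^n x_ix_i^\top,\qquad x_i=\frac{\sqrt p\,X_i}{\|X_i\|}.
$$
It is usually studied in the independent components model (ICM) $X_i=\Sigma^{1/2}Z_i$, where the entries $Z_{ij}$ are i.i.d. copies of a centered variable $Z$. Suppose that $p/n\to y$ and that the spectral distribution of $\Sigma$ tends to $H$. The natural candidate for the limiting spectral distribution (LSD) of $B$ has a Stieltjes transform $m$ solving the Marčenko–Pastur (MP) equation
$$
m=\int\frac{dH(t)}{t(1-y-yzm)-z}.\tag{1.1}
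$$
Li et al. (2022) proved this limit, and a central limit theorem for linear spectral statistics, under moment conditions of order above four. For $\alpha$-regularly varying $Z$, Chen and Wang (2025) obtained the LSD for $\alpha\ge2$ and the central limit theorem for $\alpha>4$.

An LSD cannot tell whether an eigenvalue outside its support is a signal. For sample covariance matrices with four moments, this is settled by Bai and Silverstein (1998, 1999): the gaps of the support contain no eigenvalues, and $\Sigma$ determines how many eigenvalues lie on each side of a gap. This property is called exact separation. The SCM is meant for data without four moments, which leads to two questions.

- **Question 1.** How many eigenvalues of $B$ lie outside the MP support, and where are they?
- **Question 2.** For which $\alpha$ and $\Sigma$ does exact separation persist, and when does the leading eigenvector of $B$ carry information?

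The closest work concerns $\Sigma=I$, where the nonzero spectrum of $B$ is a multiple of that of a sample correlation matrix. Li et al. (2026) discovered that outliers are then caused by collisions of large entries in a common coordinate. They reduced eigenvalue counts to a Gram matrix of large entries. From this they obtained a staircase of limits for the largest eigenvalue, the behavior of the smallest nonzero one, and Poisson laws at the critical tails. See also Lin et al. (2026) for the smallest eigenvalue. These results concern i.i.d. entries, for which the support has no inner gaps.

For dependent coordinates, Bai and Zhou (2008) derived (1.1) from the concentration of quadratic forms. Chafaï and Tikhomirov (2018) proved convergence of the extreme eigenvalues for isotropic vectors. At the upper edge their condition forces marginal moments of every order below four. With moments of order $q>2$ only, Tikhomirov (2018) bounded the norm up to a constant factor. The universality theory of Brailovskaya and van Handel (2024) locates the whole spectrum when the summands have small norm, whereas each summand of $B$ has norm $p/n$.

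We answer Question 1 at any fixed distance from the support, for well-conditioned $\Sigma$. Theorem 3.1 assumes marginal moments of order $q>2$ and a condition of Bai–Zhou type. It expresses the number of eigenvalues above any such point through a block diagonal matrix with blocks of bounded size.

We then turn to the ICM with $\alpha>2$. Theorem 3.3 counts the outliers for $\alpha<4$, and Theorem 3.4 locates them. As for Question 2, exact separation holds for every well-conditioned $\Sigma$ when $\alpha>4$, and for every circulant one when $\alpha>3$. For a suitable diagonal $\Sigma$ it fails throughout $2<\alpha<4$. Corollary 3.5 gives the threshold for the leading eigenvector under one spike.

All limits are in probability. We do not treat $\alpha\le2$. Theorem 3.4(ii) and Corollary 3.5 also exclude the indices for which $2/(\alpha-2)$ is an integer.

Section 2 collects properties of self-normalized vectors and their quadratic forms. Section 3 states the main results, and Section 4 gives examples. The proofs are in the Appendix.

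## 2. Preliminaries

Throughout, we assume:

- **(a)** $n\to\infty$ and $y_n=p/n\to y\in(0,\infty)$.
- **(b)** $\Sigma=(\sigma_{jl})$ satisfies $\operatorname{tr}\Sigma=p$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a constant $\kappa$.

For a symmetric matrix $A$, $\operatorname{neg}A$ is its number of negative eigenvalues. Positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1. The MP equation outside its support

Let $F_n$ be the law whose Stieltjes transform $m$ solves (1.1) with $y_n$ in place of $y$ and the spectral distribution of $\Sigma$ in place of $H$. Its support is bounded uniformly in $n$. For $0<\eta\le1$, put
$$
\mathcal S=\{0\}\cup\operatorname{supp}F_n,\qquad 
\mathcal D_\eta=\{0<z\le1/\eta:\ \operatorname{dist}(z,\mathcal S)\ge\eta\}.
$$
A *gap* is a connected component of $(0,\infty)\setminus\mathcal S$. Define
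$$
\beta(z)=1-y_n-y_nzm(z),\qquad \Pi(z)=(zI-\beta(z)\Sigma)^{-1},\qquad g(z)=\frac1n\operatorname{tr}\Sigma\Pi(z).
$$

**Proposition 2.1.** *On $\mathcal D_\eta$, with constants depending only on $\eta,\kappa,y$, the matrix $\Pi$ is well defined and Lipschitz, $\|\Pi\|+\|\Pi^{-1}\|\le C$, and*
$$
\beta(1-g)=1,\qquad c\le|\beta|\le C,\qquad \frac{\beta^2}{n}\operatorname{tr}(\Sigma\Pi)^2\le1-c.\tag{2.1}
$$
*For $0<\varepsilon\le\eta/2$,*
$$
\Pi(z+\varepsilon)\preceq(1-c\varepsilon)\Pi(z),\qquad \Pi(z-\varepsilon)\succeq(1+c\varepsilon)\Pi(z).\tag{2.2}
$$

Let $N(z)$ be the number of eigenvalues of $B$ larger than $z$. Exact separation is the statement $N(z)=N_0(z)$, where
$$
N_0(z)=\operatorname{neg}\Pi(z)+n\mathbf 1\{\beta(z)<0\}.
$$
The function $N_0$ is constant on each gap. If $\beta(z)>0$, it counts the eigenvalues of $\Sigma$ above $z/\beta(z)$.

### 2.2. Self-normalized random vectors

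**Definition.** Let $q>2$. A sequence of random vectors $x\in\mathbb R^p$ is *$q$-regular* if
$$
\|x\|^2\le Cp,\qquad \sup_{\|u\|=1}\mathbb E|u^\top x|^q\le C,\qquad \|\mathbb Exx^\top-\Sigma\|\to0,
$$
and, with the supremum over deterministic symmetric matrices,
$$
\sup_{\|A\|\le1}\mathbb E\,|x^\top Ax-\operatorname{tr}A\Sigma|=o(p).\tag{2.3}
$$

No rate is required in (2.3). In the ICM we assume:

- **(c)** $\mathbb EZ=0$, $\mathbb EZ^2=1$, $P(Z=0)=0$, and $P(|Z|>t)$ is regularly varying with index $-\alpha$, where $\alpha>2$.

**Proposition 2.2.** *Under (a)–(c), the spatial sign $x_1$ is $q$-regular for every $q\in(2,\alpha)$.*

### 2.3. Quadratic forms

Let $x_1,\dots,x_n$ be i.i.d. and $q$-regular. Put $v_i=x_i/\sqrt n$ and $V=(v_1,\dots,v_n)$, so that $B=VV^\top$. Our central object is the thresholded $n\times n$ matrix
$$
M(z)_{il}=v_i^\top\Pi(z)v_l\cdot\mathbf 1\Big\{i=l\ \text{ or }\ |v_i^\top\Pi(z)v_l|>\frac1{\log n}\Big\}.
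$$
We write $V_I$ for the submatrix of $V$ with columns in $I$.

**Proposition 2.3.** *Let $K=\lfloor q/(q-2)\rfloor$. W.h.p. there is a partition of $\{1,\dots,n\}$ into sets $I$ of size at most $K$ such that, for all $z\in\mathcal D_\eta$, the matrix $M(z)$ is block diagonal and*
$$
\Big\|M(z)-\bigoplus_I V_I^\top\Pi(z)V_I\Big\|\le \frac K{\log n}.
$$

In the ICM the blocks can be computed. Set
$$
k=\Big\lfloor\frac2{\alpha-2}\Big\rfloor,\qquad 
\Theta(z)_{jl}=\frac{y_n(\Sigma\Pi(z))_{jl}}{\sqrt{\sigma_{jj}\sigma_{ll}}},\qquad 
\rho=p\,P(|Z|>\sqrt p)=p^{1-\alpha/2+o(1)}.
$$
Note that $g=p^{-1}\sum_j\sigma_{jj}\Theta_{jj}$ is a weighted average of the diagonal of $\Theta$.

Call $Z_{ij}$ *large* if $|Z_{ij}|>p^{1/2-a}$, and let $\rho_a=p\,P(|Z|>p^{1/2-a})$. Since $(k+1)(\alpha/2-1)>1$, we can fix $a\in(0,1/2)$ so small that
$$
p\rho_a^{k+1}+\rho_a^2/\rho=O(p^{-c}).\tag{2.4}
$$

Fix $z\in\mathcal D_\eta$. Columns $j,l$ of the array $(Z_{ij})$ are *adjacent* if $j=l$ or $|\Theta_{jl}|+|\sigma_{jl}|>1/\log n$. Two large entries are *linked* if they lie in the same row or in adjacent columns. The connected components for this relation are called *groups*.

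Let $\xi_i\in\mathbb R^p$ have coordinates $\xi_{ij}=\sqrt{\sigma_{jj}/p}\;Z_{ij}\mathbf 1\{Z_{ij}\text{ is large}\}$. Define
$$
M^\circ_{il}=\frac{g\mathbf 1\{i=l\}+\xi_i^\top\Theta\,\xi_l}{\sqrt{(1+\|\xi_i\|^2)(1+\|\xi_l\|^2)}}\tag{2.5}
$$
if $i=l$ or rows $i$ and $l$ meet the same group. Put $M^\circ_{il}=0$ otherwise.

**Proposition 2.4.** *Assume (a)–(c), and let $z=z_n\in\mathcal D_\eta$ be deterministic. W.h.p. every group has at most $k$ entries. Moreover, $\|M(z)-M^\circ\|\to0$ in probability.*

## 3. Main results

### 3.1. The counting formula

**Theorem 3.1.** *Assume (a) and (b). Let $x_1,\dots,x_n$ be i.i.d. and $q$-regular for some $q>2$. Fix $\eta,\varepsilon>0$. Then w.h.p., simultaneously for all $z\in\mathcal D_\eta$,*
$$
\operatorname{neg}\big((1+\varepsilon)I-M(z)\big)\ \le\ N(z)-\operatorname{neg}\Pi(z)\ \le\ \operatorname{neg}\big((1-\varepsilon)I-M(z)\big).
$$

These inequalities have no additive error, even when a gap contains polynomially many eigenvalues. The next statement makes precise that the outliers are, up to $o(1)$, the points at which a block of $M(z)$ has eigenvalue one.

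**Corollary 3.2.** *Under the same assumptions there is a constant $C$, independent of $\varepsilon$, with the following property. For each small fixed $\varepsilon>0$, w.h.p., for all $z\in\mathcal D_\eta$,*
$$
\#\{j:|\lambda_j(M(z))-1|\le\varepsilon/C\}\ \le\ N(z-\varepsilon)-N(z+\varepsilon)\ \le\ \#\{j:|\lambda_j(M(z))-1|\le C\varepsilon\}.
$$

Theorem 3.1 and Proposition 2.3 imply that $\|B\|$ is bounded in probability. Finite variance alone does not ensure this, even for $\Sigma=I$ (Li et al., 2026, Theorem 1.3).

The proof starts from $zI-\beta\Sigma$ and trades the deterministic term for the observations, one at a time. The trade is arranged so that the inverse matrix is a martingale. We follow the number of negative eigenvalues, which changes according to the sign of a scalar pivot. The same pivots occur in a sparse approximate triangular factorization of $I-M(z)$, and Sylvester's law of inertia gives the formula.

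Several ingredients have earlier sources. Rank-one updates were used at the spectral edges by Batson, Spielman and Srivastava (2012), Srivastava and Vershynin (2013), and Chafaï and Tikhomirov (2018). Resolvents that are approximate martingales along characteristics appear in von Soosten and Warzel (2019). A sparse graph of large inner products is used by Tikhomirov (2018). The form of the result is that of the Birman–Schwinger principle.

### 3.2. Number and location of outliers in the ICM

**Theorem 3.3.** *Assume (a)–(c) with $2<\alpha<4$. For every deterministic $z=z_n\in\mathcal D_\eta$,*
$$
\frac{N(z)-N_0(z)}{np\,P(|Z|>\sqrt p)}-\frac{\operatorname{sgn}\beta(z)}{p}\sum_{j=1}^p\Big[\beta(z)\,\sigma_{jj}\big(\Theta(z)_{jj}-1\big)\Big]_+^{\alpha/2}\ \longrightarrow\ 0
$$
*in probability.*

Theorem 3.3 counts outliers produced by single observations. The sum vanishes for $\Sigma=I$, because then $\beta(\Theta_{jj}-1)=-1$. Groups of several large entries produce fewer outliers, but these can reach further from the support.

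To locate them, fix a deterministic set $J_0$ of at most $p^{o(1)}$ coordinates, possibly empty. For a $k$-tuple $J=(j_1,\dots,j_k)$ of coordinates outside $J_0$, with repetitions allowed, let $\Theta_J=(\Theta_{j_rj_s})_{r,s\le k}$. Put
$$
\theta^-(z)=\min_J\lambda_{\min}(\Theta_J(z)),\qquad \theta^+(z)=\max_J\lambda_{\max}(\Theta_J(z)),
$$
with $\theta^\pm=g$ if $k=0$. Define
$$
\mathcal O=\{z\in(0,\infty)\setminus\mathcal S:\ \theta^-(z)\le1\le\theta^+(z)\}.
$$
To show that outliers fill $\mathcal O$, we need a repetition condition.

- **(d)** For every $\eta$ and every sequence $z_n\in\mathcal D_\eta$, each of $\theta^\pm(z_n)$ is attained up to $o(1)$ by $p^{1-o(1)}$ pairwise disjoint tuples.

**Theorem 3.4.** *Assume (a)–(c), and fix $\eta,\varepsilon>0$.*

*(i) W.h.p., $N(z)=N_0(z)$ for all $z>0$ with $\operatorname{dist}(z,\mathcal S\cup\mathcal O)\ge\varepsilon$. In particular, every eigenvalue of $B$ is within $\varepsilon$ of $\mathcal S\cup\mathcal O$.*

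*(ii) Suppose also that $\alpha<4$, that $2/(\alpha-2)$ is not an integer, and that (d) holds. Fix $0<r<1-k(\alpha/2-1)$. W.h.p., every point of $\mathcal O\cap\mathcal D_\eta$ has at least $p^r$ eigenvalues of $B$ within distance $\varepsilon$.*

For $\alpha>4$ we have $k=0$. Then $\mathcal O$ is empty because $g\ne1$, so exact separation holds for every $\Sigma$ satisfying (b).

Above $\mathcal S$, the matrix $\Theta$ is positive definite and $g<1$. For $k\ge1$ and $J_0=\emptyset$, the part of $\mathcal O$ above $\mathcal S$ is therefore
$$
\{z>\max\mathcal S:\ k\max_j\Theta(z)_{jj}\ge1\}.\tag{3.1}
$$
For $\Sigma=I$, this set, when nonempty, ends at $ky_n+k/(k-1)$. After rescaling, this is the level found by Li et al. (2026).

### 3.3. Principal components

Let $\psi(s)=(1+s)(1+y/s)$ and $\omega_c=\max\{\sqrt y,\ (k-1)y\}$.

**Corollary 3.5.** *Assume (a) and (c), with $2/(\alpha-2)$ not an integer. Let $\Sigma$ be proportional to $I+\omega ee^\top$, where $\omega>0$ is fixed and $e$ is any deterministic unit vector. Then $\lambda_{\max}(B)\to\psi(\max\{\omega,\omega_c\})$ in probability. A leading unit eigenvector $\hat e$ of $B$ satisfies, in probability,*
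$$
(e^\top\hat e)^2\longrightarrow
\begin{cases}0,&\omega<\omega_c,\\[2pt] \dfrac{1-y/\omega^2}{1+y/\omega},&\omega>\omega_c.\end{cases}
$$

For Gaussian sample covariance matrices the threshold is $\sqrt y$ (Baik and Silverstein, 2006; Paul, 2007). When $(k-1)\sqrt y>1$, heavy tails raise it. The overlap then jumps at $\omega_c$ from zero to its Gaussian value.

## 4. Examples

Condition (d) holds with $J_0=\emptyset$ if $\Sigma$ is invariant under a group of coordinate permutations whose orbits all have size at least $cp$. Indeed, a uniformly random image of a $k$-tuple meets a given set of $s$ coordinates with probability at most $ks/(cp)$. Greedy selection therefore gives order $p$ disjoint images. This covers the examples below.

**Diagonal matrices.** Suppose that $\Sigma$ is diagonal and that each of its values $\tau$ has multiplicity at least $cp$. Then $\Theta=y_n\Pi$. For $k\ge2$,
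$$
\mathcal O=\{z\in(0,\infty)\setminus\mathcal S:\ 0<z-\beta(z)\tau\le ky_n\ \text{ for some }\tau\}.
$$
For $k=1$ the same description holds in every gap where $\beta>0$.

**Circulant matrices.** Here $\Theta_{jj}=g$ for all $j$. Thus $\mathcal O$ is empty for $k\le1$, and exact separation holds whenever $\alpha>3$.

**Equal spectra with different outliers.** Let $n=p$ be a multiple of $200$. Let $\Sigma$ have eigenvalue $4$ with multiplicity $p/100$ and eigenvalue $32/33$ otherwise. By Lemma A.3, points above $\mathcal S$ are parametrized by
$$
z=w\beta,\qquad \beta=1+\frac{0.04}{w-4}+\frac{0.96}{w-32/33},\qquad w>w_+\approx4.417,
$$
where $dz/dw$ vanishes at $w_+$. The edge is $\max\mathcal S\approx6.07$.

If $\Sigma$ is diagonal, then $\max_j\Theta_{jj}=1/(\beta(w-4))$, which exceeds one until $z\approx6.22$. By Theorem 3.3, $B$ has $p^{2-\alpha/2+o(1)}$ eigenvalues above $6.1$ for every $2<\alpha<4$.

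For $3<\alpha<4$, Theorem 3.4 shows that $\lambda_{\max}(B)$ tends to approximately $6.22$ in the diagonal case. For a circulant $\Sigma$ with the same eigenvalues, it tends to the edge, approximately $6.07$. The two models have the same LSD.

## Appendix A. Auxiliary lemmas

**Lemma A.1** (Freedman, 1975). *Let $\zeta_j$ be martingale differences with $|\zeta_j|\le b$ and $\sum_j\mathbb E_{j-1}\zeta_j^2\le s$ almost surely. Then*
$$
P\Big(\max_l\Big|\sum_{j\le l}\zeta_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2s+2bt}\Big).
$$

**Lemma A.2** (Bai and Silverstein, 2010, Lemma B.26). *Let $Y$ have i.i.d. centered coordinates of variance one. For deterministic $A$ and $s\ge2$,*
$$
\mathbb E|Y^\top AY-\operatorname{tr}A|^s\le C_s\Big[(\mathbb EY_1^4\operatorname{tr}AA^\top)^{s/2}+\mathbb E|Y_1|^{2s}\operatorname{tr}\big((AA^\top)^{s/2}\big)\Big].
$$

**Lemma A.3** (Silverstein and Choi, 1995). *For $w>0$ outside the spectrum of $\Sigma$, let $z_n(w)=w+\frac wn\operatorname{tr}\Sigma(wI-\Sigma)^{-1}$. If $z_n(w)>0$ and $z_n'(w)>0$, then $z_n(w)\notin\mathcal S$ and $\beta(z_n(w))=z_n(w)/w$. Every $z>\max\mathcal S$ arises in this way.*

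**Lemma A.4.** *Let $x$ be $q$-regular and $v=x/\sqrt n$. For a deterministic vector $\varphi$, a number $\delta>0$ and a random variable $0\le f\le1$,*
$$
P(|\varphi^\top v|>\delta)\le C(\|\varphi\|/\delta)^qn^{-q/2},\tag{A.1}
$$
$$
\mathbb E\big[f\,(\varphi^\top v)^2\big]\le Cn^{-1}\|\varphi\|^2(\mathbb Ef)^{1-2/q}.\tag{A.2}
$$

*Proof.* These are Markov's and Hölder's inequalities. ∎

## Appendix B. Proofs of the propositions

### B.1. Proof of Proposition 2.1

We have $\beta(z)=1+y_n\int\lambda(z-\lambda)^{-1}dF_n(\lambda)$, so $\operatorname{Im}\beta\le0$ on $\mathbb C^+$. For each eigenvalue $t$ of $\Sigma$, the function $1/(z-\beta(z)t)$ maps $\mathbb C^+$ to $\mathbb C^-$ and is asymptotic to $1/z$ at infinity. Hence
$$
\frac1{z-\beta(z)t}=\int\frac{d\mu_t(\lambda)}{z-\lambda}\tag{B.1}
$$
for a probability measure $\mu_t$.

By (1.1), $F_n$ is the average of these $p$ measures. Each of them is therefore supported in $\mathcal S$, and (B.1) extends to real $z\notin\mathcal S$. This gives $\|\Pi(z)\|\le1/\operatorname{dist}(z,\mathcal S)$ and the Lipschitz bound. The formula for $\beta$ gives $|\beta|\le C$, hence $\|\Pi^{-1}\|\le C$.

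Jensen's inequality in (B.1) yields $-\Pi'\succeq\Pi^2\succeq cI$. Integrating within $\mathcal D_{\eta/2}$ and using $\eta\Pi(z)\preceq I$ proves (2.2).

Take the trace of $(zI-\beta\Sigma)\Pi=I$ and use $\operatorname{tr}\Pi=-pm$. This gives $\beta(1-g)=1$, so $|\beta|\ge c$ and $\beta'=\beta^2g'$. Differentiating the definition of $g$ now gives
$$
-g'\Big(1-\frac{\beta^2}n\operatorname{tr}(\Sigma\Pi)^2\Big)=\frac1n\operatorname{tr}\Sigma\Pi^2\ge c.
$$
Since $0<-g'\le C$, (2.1) follows. ∎

### B.2. Proof of Proposition 2.2

The event $\|Z_1\|^2<p/2$ has probability at most $e^{-cp}$. Off this event,
$$
|u^\top x_1|\le C|u^\top\Sigma^{1/2}Z_1|.
$$
For unit $u$, the right side has bounded $q$th moment by Rosenthal's inequality. Since $\|x_1\|^2=p$, the moment bound follows.

Next, $\mathbb E|Z_1^\top AZ_1-\operatorname{tr}A|=o(p)$ uniformly over $\|A\|\le1$. Indeed, the off-diagonal part has variance at most $2p$. For any $L$, the centered diagonal part has $L^1$ norm at most $L^2\sqrt p+2p\,\mathbb E[Z^2\mathbf 1\{|Z|>L\}]$.

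In particular, $Z_1^\top\Sigma Z_1/p\to1$ in $L^1$. Now (2.3) follows from
$$
x_1^\top Ax_1-X_1^\top AX_1=x_1^\top Ax_1\,\big(1-Z_1^\top\Sigma Z_1/p\big).
$$
For $A=uu^\top$ with $\|u\|=1$, this difference tends to zero in probability and is bounded in $L^{q/2}$, both uniformly in $u$. Hence $\|\mathbb Ex_1x_1^\top-\Sigma\|\to0$. ∎

### B.3. Proof of Proposition 2.3

Join $i\ne l$ if $M(z)_{il}\ne0$ for some $z\in\mathcal D_\eta$. Use a net of $O(\log n)$ values of $z$, the Lipschitz bound and (A.1). Given $v_i$, the edge then has probability at most $n^{-q/2+o(1)}$.

Integrating out leaves one at a time, we bound the expected number of trees on $K+1$ vertices by $n^{K+1-Kq/2+o(1)}$. This tends to zero because $K>2/(q-2)$. The connected components give the required partition. ∎

### B.4. Proof of Proposition 2.4

Since $\|\Theta\|+\|\Sigma\|\le C$, each column has $O(\log^2n)$ neighbors. The expected number of connected sets of $k+1$ large entries is thus at most $p^{1+o(1)}\rho_a^{k+1}$. The expected number of rows with two large entries in adjacent columns is at most $p^{o(1)}\rho_a^2$. By (2.4), w.h.p. neither configuration occurs.

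Write $Z_i/\sqrt p=\zeta_i+Y_i+\mu$. Here $\zeta_i$ contains the large entries, $Y_i$ is the centered remainder, and the deterministic vector $\mu$ has norm $o(1)$. The coordinates of $\sqrt p\,Y_i$ are bounded by $2p^{1/2-a}$ and have variance $1-o(1)$.

By Lemma A.2, a quadratic form in $Y_i$, or in $(Y_i,Y_l)$ with $i\ne l$, whose matrix has bounded norm has centered $s$th moment $O(p^{-as})$ for every $s\ge2$. Squares of linear forms are included. Take $s$ large and apply a union bound. For $A=\Sigma$ and $A=y_n\Sigma\Pi$ we obtain
$$
\max_{i,l}\Big|Y_i^\top AY_l-\mathbf 1\{i=l\}\frac{\operatorname{tr}A}p\Big|+\max_i\|AY_i\|_\infty=o_P(1).
$$
Each $\zeta_i$ has at most $k$ nonzero coordinates. Therefore, uniformly in $i,l$,
$$
\frac{Z_i^\top AZ_l}p=\mathbf 1\{i=l\}\frac{\operatorname{tr}A}p+\zeta_i^\top A\zeta_l+o_P(1)(1+\|\zeta_i\|)(1+\|\zeta_l\|).
$$
Large entries in one row are in nonadjacent columns, so $\zeta_i^\top\Sigma\zeta_i=(1+o(1))\|\xi_i\|^2$. Substitute these estimates in
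$$
v_i^\top\Pi v_l=\frac{y_nZ_i^\top\Sigma\Pi Z_l}{(Z_i^\top\Sigma Z_i)^{1/2}(Z_l^\top\Sigma Z_l)^{1/2}}.
$$
The result is the right side of (2.5) plus $o_P(1)$, uniformly over all pairs. That right side is $O(1/\log n)$ for distinct rows that meet no common group.

Thus $M-M^\circ$ has entries $o_P(1)$. Both matrices have boundedly many nonzero entries per row, so its norm is also $o_P(1)$. ∎

## Appendix C. Proof of the counting formula

Put $\nu(z,t)=\operatorname{neg}\Pi(z)+\operatorname{neg}(tI-M(z))$. Fix a deterministic $z=z_n\in\mathcal D_\eta$. We first show that for every small fixed $\varepsilon>0$, w.h.p.,
$$
N(z+C_1\varepsilon)\le\nu(z,1-3\varepsilon),\qquad \nu(z,1+\varepsilon)\le N(z-C_1\varepsilon),\tag{C.1}
$$
where $C_1$ depends only on $\eta$. By (2.1), we may assume $4\varepsilon<\min\{1,|1-g|\}$.

Write $|\varphi|_\Sigma=(\varphi^\top\Sigma\varphi)^{1/2}$. Let $\mathbb E_j$ denote expectation given $v_1,\dots,v_j$.

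### C.1. A matrix martingale

By (2.1), there is a constant $\vartheta>0$ such that
$$
b=\beta^2+2\vartheta,\qquad r_0=\frac1n\operatorname{tr}(\Sigma\Pi)^2+2\vartheta
$$
satisfy $br_0\le1-c$. Define $r_j=r_{j-1}(1+br_{j-1}/n)$. Then $1/r_j\ge1/r_{j-1}-b/n$, so
$$
r_0\le r_j\le\frac{r_0}{1-br_0}\le C\qquad(0\le j\le n).
$$

Let $\ell$ be a large constant with $\ell^2\ge r_n$, to be fixed in Section C.4. Starting from $Q_0=\Pi$, define
$$
u_j=Q_{j-1}v_j,\qquad s_j=v_j^\top u_j,\qquad 
t_j=\begin{cases}1,&|1-s_j|\ge\varepsilon,\\ 1-2\varepsilon,&|1-s_j|<\varepsilon,\end{cases}
$$
$$
\gamma_j=\frac{\mathbf 1\{|u_j|_\Sigma\le\ell\}}{t_j-s_j},\qquad D_j=n\,\mathbb E_{j-1}[\gamma_jv_jv_j^\top],
$$
$$
Q_j=Q_{j-1}+\gamma_ju_ju_j^\top-\frac1nQ_{j-1}D_jQ_{j-1}.\tag{C.2}
$$
The choice of $t_j$ ensures $|\gamma_j|\le1/\varepsilon$, so $\|D_j\|\le C$. The sequence $Q_j$ is a martingale of symmetric matrices.

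Write $Q=Q_{j-1}$ and $\Delta=Q_j-Q$. Then $\|\Delta\|\le C$ and
$$
\mathbb E_{j-1}\Delta^2\preceq C\,\mathbb E_{j-1}u_ju_j^\top\preceq CQ^2/n.
$$
Expanding the fourth power and using Cauchy–Schwarz gives
$$
\operatorname{tr}(Q+\Delta)^4\le\operatorname{tr}Q^4+4\operatorname{tr}Q^3\Delta+8\operatorname{tr}Q^2\Delta^2+3\operatorname{tr}\Delta^4 .
$$
Thus $\mathbb E(p+\operatorname{tr}Q_j^4)\le(1+C/n)\,\mathbb E(p+\operatorname{tr}Q_{j-1}^4)$, and $\mathbb E\operatorname{tr}Q_n^4\le Cp$. By Doob's inequality,
$$
P\Big(\max_{j\le n}\|Q_j\|>n^{1/3}\Big)\to0.\tag{C.3}
$$

Let $h>0$ be a small constant, chosen after $\ell$. Call a vector $w$ *typical at time $j$* if
$$
|w^\top Q_jw-g|\le h\quad\text{and}\quad|Q_jw|_\Sigma^2\le r_j .
$$
Let $H_j$ be the conditional probability, given $Q_j$, that an independent copy of $v_1$ is not typical at time $j$. Let $\tau$ be the first $j\ge0$ with $H_j>h$ or $\|Q_j\|>n^{1/3}$, and put $\tau=\infty$ if there is none.

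If $v_j$ is typical at time $j-1$, then $\gamma_j=1/(1-s_j)=\beta+O(h)$ and $|u_j|_\Sigma^2\le r_{j-1}$. For $j\le\tau$ the complementary event has conditional probability at most $h$, and (A.2) bounds its contribution. Choosing $h$ small in terms of $\varepsilon,\vartheta,\ell$, we obtain for large $n$ and all $j\le\tau$
$$
\|D_j-\beta\Sigma\|\le\varepsilon,\qquad 
\mathbb E_{j-1}\big[\gamma_j^2|u_j|_\Sigma^2(\varphi^\top v_j)^2\big]\le\frac{br_{j-1}}n|\varphi|_\Sigma^2.\tag{C.4}
$$
Here $\varphi$ is any vector determined by $v_1,\dots,v_{j-1}$.

### C.2. Test vectors

Set $\delta=n^{-(q-2)/(4q)}$. For a vector $w$ and an index $1\le j\le n$, say that:

- $j$ is *live for $w$* if $j\le\tau$ and $|Q_{j-1}w|_\Sigma\le\ell$;
- $j$ *hits $w$* if it is live for $w$, $|u_j|_\Sigma\le\ell$, and $|w^\top u_j|>\delta$.

For deterministic $w$, being live is determined by $v_1,\dots,v_{j-1}$. Since $w^\top u_j=(Q_{j-1}w)^\top v_j$, (A.1) bounds the conditional probability of a hit by
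$$
\pi=C\delta^{-q}n^{-q/2},\qquad\text{and}\qquad n\pi=Cn^{-(q-2)/4}.
$$

**Lemma C.1.** *There is $c>0$ such that, for any deterministic $w,w'$, the following hold with probability at least $1-C\exp(-n^c)$.*

*(i) Whenever $1,\dots,l$ are all live for both $w$ and $w'$,*
$$
\Big|w^\top Q_lw'-w^\top\Pi w'-\sum_{\substack{j\le l\\ j\text{ hits }w\text{ and }w'}}\gamma_j(w^\top u_j)(w'^\top u_j)\Big|\le n^{-c}.
$$

*(ii) Whenever every $j\in(l_1,l_2]$ is live for $w$ and does not hit $w$,*
$$
\frac{|Q_{l_2}w|_\Sigma^2}{r_{l_2}}\le\frac{|Q_{l_1}w|_\Sigma^2}{r_{l_1}}+n^{-c}.
$$

*Proof.* (i) Let $\zeta_j=\gamma_j(w^\top u_j)(w'^\top u_j)$ if $j$ is live for both vectors, and $\zeta_j=0$ otherwise. On the event considered,
$$
w^\top(Q_l-\Pi)w'=\sum_{j\le l}(\zeta_j-\mathbb E_{j-1}\zeta_j).
$$
Split $\zeta_j=\zeta_j'+\zeta_j''$, where $\zeta_j''$ is the part on which $j$ hits both vectors. Then $|\mathbb E_{j-1}\zeta_j''|\le C\pi$.

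In $\zeta_j'$, one of the two inner products is at most $\delta$ in absolute value. Hence $|\zeta_j'|\le C\delta$ and $\mathbb E_{j-1}\zeta_j'^2\le C\delta^2/n$. Apply Lemma A.1 to $\zeta_j'-\mathbb E_{j-1}\zeta_j'$.

(ii) Suppose that $j$ is live for $w$. Put
$$
\varphi=Q_{j-1}w,\qquad U=\gamma_j(\varphi^\top v_j)u_j,\qquad U'=U\mathbf 1\{j\text{ does not hit }w\},\qquad \Delta=U'-\mathbb E_{j-1}U.
$$
If there is no hit, then $Q_jw=\varphi+\Delta$. We have $|\Delta|_\Sigma\le C\delta$ and $|\mathbb E_{j-1}\Delta|_\Sigma\le C\pi$. By (C.4),
$$
\mathbb E_{j-1}|\varphi+\Delta|_\Sigma^2\le|\varphi|_\Sigma^2+\mathbb E_{j-1}|U'|_\Sigma^2+C\pi\le\frac{r_j}{r_{j-1}}|\varphi|_\Sigma^2+C\pi .
$$
Define
$$
\zeta_j=\frac{|\varphi+\Delta|_\Sigma^2}{r_j}-\frac{|\varphi|_\Sigma^2}{r_{j-1}}
$$
for live $j$, and $\zeta_j=0$ otherwise. Then $\mathbb E_{j-1}\zeta_j\le C\pi$ and $|\zeta_j-\mathbb E_{j-1}\zeta_j|\le C\delta$. The conditional variance of $\zeta_j$ is at most
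$$
C\,\mathbb E_{j-1}(\varphi^\top\Sigma U')^2+C\,\mathbb E_{j-1}|\Delta|_\Sigma^4 .
$$

The second term is at most $C\delta^2/n$. For the first, let
$$
f=\ell^{-4}(\varphi^\top\Sigma u_j)^2\mathbf 1\{|u_j|_\Sigma\le\ell\}.
$$
Then $0\le f\le1$ and $\mathbb E_{j-1}f\le C\|Q_{j-1}\|^2/n\le Cn^{-1/3}$. By (A.2), the first term is at most $Cn^{-1-(1-2/q)/3}$.

Both the increments and the total conditional variance are therefore polynomially small. Lemma A.1 controls all partial sums of $\zeta_j-\mathbb E_{j-1}\zeta_j$ at once. On an interval as in (ii), the sum of the $\zeta_j$ telescopes, which proves the claim. ∎

### C.3. The process is not stopped

Take a deterministic $w$ with
$$
|w^\top\Pi w-g|\le h/2,\qquad|\Pi w|_\Sigma^2\le r_0-\vartheta.\tag{C.5}
$$
With probability $1-o(1)$, uniformly in $w$, nothing hits $w$ and Lemma C.1 holds with $w'=w$. On this event, induction using part (ii) gives $|Q_jw|_\Sigma^2\le r_j\le\ell^2$ for all $j\le\tau\wedge n$. All these indices are live, so part (i) shows that $w$ is typical at time $\tau\wedge n$.

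By (2.3), an independent copy of $v_1$ satisfies (C.5) w.h.p. Fubini's theorem gives $\mathbb EH_{\tau\wedge n}\to0$. Markov's inequality and (C.3) now imply that $\tau>n$ w.h.p.

### C.4. Hits are sparse, and the truncation is inactive

For $j<i$, draw an arrow $i\to j$ if $j$ hits $v_i$. This event has probability at most $\pi$ under either of two conditionings:

- given $v_1,\dots,v_{j-1}$ and $v_i$, as shown above;
- given $v_1,\dots,v_{i-1}$, by (A.1) applied to $v_i$, since a hit requires $|u_j|_\Sigma\le\ell$.

Let $d=\lfloor4/(q-2)\rfloor+1$. The first bound shows that the expected number of vertices with $d$ outgoing arrows is at most $n(n\pi)^d=o(1)$. The second gives the same estimate for vertices with $d$ incoming arrows and for directed paths with $d$ arrows. In both of these cases, integrate out the largest index first. So w.h.p. none of the three configurations occurs.

The process before time $\min\{i,l\}$ is independent of $(v_i,v_l)$. By conditioning and a union bound, w.h.p. Lemma C.1 holds before that time for every pair $(w,w')=(v_i,v_l)$, including $i=l$. From now on we work on these events and on $\{\tau>n\}$.

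For large $n$ there is a constant $C_0\ge2$, **independent of $\ell$ and $h$**, with three properties for $w=v_i$ at times before $i$.

1. The initial value satisfies $|\Pi w|_\Sigma\le C_0$.
2. Along a live interval without hits, $\max\{1,|Q_jw|_\Sigma\}$ grows by a factor of at most $C_0$.
3. At a hit $j$, it grows by a factor of at most $C_0\max\{1,|u_j|_\Sigma\}$.

The second property is Lemma C.1(ii). The third follows from $Q_jw=\varphi+U-\mathbb E_{j-1}U$, because $|U|_\Sigma\le C\varepsilon^{-1}|\varphi|_\Sigma|u_j|_\Sigma$ with $C$ independent of $\ell$, while $|\mathbb E_{j-1}U|_\Sigma=O(n^{-1/2})$.

Define $\ell_{-1}=1$ and $\ell_s=(C_0^2\ell_{s-1})^d$. Fix the constant $\ell$ so that $\ell\ge\ell_d$ and $\ell^2\ge r_n$.

Let the *height* of $i$ be the length of the longest directed path starting at $i$. It is less than $d$. We claim that if $i$ has height $s$, then
$$
|Q_jv_i|_\Sigma\le\ell_s\qquad\text{for all }j<i.
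$$
Use induction on $i$, and for fixed $i$ on $j$. By the inner hypothesis, the indices $1,\dots,j$ are live for $v_i$. At most $d-1$ of them hit $v_i$. Each such index $j'$ has height less than $s$, so $|u_{j'}|_\Sigma\le\ell_{s-1}$ by the outer hypothesis. The three properties give
$$
|Q_jv_i|_\Sigma\le C_0\cdot C_0^{d}\,(C_0\ell_{s-1})^{d-1}\le\ell_s ,
$$
as claimed.

Consequently, every $j<i$ is live for $v_i$, and $\gamma_i=1/(t_i-s_i)\ne0$ for all $i$.

### C.5. Two computations of inertia

Let $\Gamma=\operatorname{diag}(\gamma_j)$ and $T=\operatorname{diag}(t_j)$.

**Comparison with $M(z)$.** Let $L$ be the strictly lower triangular matrix with entries $L_{ij}=v_i^\top u_j\mathbf 1\{i\to j\}$. Put
$$
W=(\Gamma^{-1}-L)\,\Gamma\,(\Gamma^{-1}-L)^\top=\Gamma^{-1}-L-L^\top+L\Gamma L^\top .
$$
By Sylvester's law, $\operatorname{neg}W=\operatorname{neg}\Gamma$. For $i\ge l$, Lemma C.1(i) at time $l-1$ gives
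$$
v_i^\top u_l=v_i^\top\Pi v_l+(L\Gamma L^\top)_{il}+O(n^{-c}).
$$
The left side is $L_{il}+O(\delta)$ if $i>l$, and is $t_l-\gamma_l^{-1}$ if $i=l$. Thus every entry of $W-(T-M(z))$ is $O(1/\log n)$.

Each row of $W$ has at most $(d+1)^2$ nonzero entries, and w.h.p. each row of $M(z)$ has at most $K$. Hence $\|W-(T-M(z))\|\to0$. Since $(1-2\varepsilon)I\preceq T\preceq I$,
$$
\nu(z,1+\varepsilon)\le\operatorname{neg}\Pi+\operatorname{neg}\Gamma\le\nu(z,1-3\varepsilon).\tag{C.6}
$$

**Comparison with $B$.** Suppose inductively that $Q=Q_{j-1}$ is invertible. Put
$$
G=I-D_jQ/n,\qquad R=QG=Q-QD_jQ/n .
$$
Since $\|G-I\|\le Cn^{-2/3}$, all matrices on the segment from $Q$ to $R$ are symmetric and invertible. Thus $\operatorname{neg}R=\operatorname{neg}Q$. Also
$$
R^{-1}=Q^{-1}+G^{-1}D_j/n=Q^{-1}+D_j/n+O(n^{-5/3}).
$$
Because $\|u_j\|\le C$, we have
$$
v_j':=R^{-1}u_j=v_j+O(n^{-1}),\qquad t_j':=\gamma_j^{-1}+u_j^\top v_j'=t_j+O(n^{-1})>0.
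$$
By (C.2), $Q_j=R+\gamma_ju_ju_j^\top$. Therefore
$$
\det Q_j=\gamma_jt_j'\det R\ne0,\qquad Q_j^{-1}=R^{-1}-v_j'v_j'^\top/t_j'.
$$
Subtracting a positive semidefinite matrix of rank one raises $\operatorname{neg}$ by zero or one. The determinant shows that the increase is one exactly when $\gamma_j<0$. Summing over $j$ gives
$$
\operatorname{neg}Q_n^{-1}=\operatorname{neg}\Pi+\operatorname{neg}\Gamma .\tag{C.7}
$$

Let $\widetilde V$ have columns $v_j'/\sqrt{t_j'}$. Sum the formulas for the inverses and use (C.4). This gives
$$
Q_n^{-1}=zI-\widetilde V\widetilde V^\top+E,\qquad\|E\|\le2\varepsilon .
$$
The Frobenius norm of $\widetilde V-VT^{-1/2}$ is $O(n^{-1/2})$, and
$$
B\preceq VT^{-1}V^\top\preceq(1-2\varepsilon)^{-1}B.
$$
Weyl's inequalities for singular values and eigenvalues now yield
$$
N(z+C_1\varepsilon)\le\operatorname{neg}Q_n^{-1}\le N(z-C_1\varepsilon),\qquad C_1=3+2/\eta .
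$$
Together with (C.6) and (C.7), this proves (C.1).

### C.6. Proofs of Theorem 3.1 and Corollary 3.2

By Propositions 2.1 and 2.3, w.h.p.,
$$
\|M(z)-M(z')\|\le C|z-z'|+o(1)\qquad\text{for all }z,z'\in\mathcal D_{\eta/2}.\tag{C.8}
$$
Fix a small $\varepsilon'>0$. There are boundedly many multiples $z'$ of $\varepsilon'$ in $\mathcal D_{\eta/2}$. By (C.1), w.h.p. each of them satisfies
$$
N(z'+\varepsilon')\le\nu(z',1-\varepsilon'),\qquad \nu(z',1+\varepsilon')\le N(z'-\varepsilon').
$$
Given $z\in\mathcal D_\eta$, choose such a point with $\varepsilon'\le z-z'\le2\varepsilon'$. Since $\operatorname{neg}\Pi$ is constant on each gap, (C.8) gives
$$
N(z)\le\nu(z',1-\varepsilon')\le\nu(z,1-\varepsilon)
$$
when $\varepsilon'$ is small enough. A point on the other side of $z$ gives the lower bound. This proves Theorem 3.1.

For the corollary, apply the theorem on $\mathcal D_{\eta/2}$ at $z\pm\varepsilon$, with tolerance $\varepsilon^2$, and subtract. The upper bound follows from (C.8). For the lower bound, (2.2) and Proposition 2.3 give
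$$
M(z+\varepsilon)\preceq(1-c\varepsilon)M(z)+o(1)I,\qquad M(z-\varepsilon)\succeq(1+c\varepsilon)M(z)-o(1)I .
$$
Suppose that $|\lambda_j(M(z))-1|\le c\varepsilon/2$. For small $\varepsilon$ it follows that $\lambda_j(M(z-\varepsilon))>1+\varepsilon^2$ and $\lambda_j(M(z+\varepsilon))<1-\varepsilon^2$. This gives the lower bound. ∎

## Appendix D. Proofs for the independent components model

By Propositions 2.2 and 2.4, Theorem 3.1 and Corollary 3.2 apply. At any deterministic $z$ we may replace $M$ by $M^\circ$, after adjusting the tolerances.

### D.1. Proof of Theorem 3.3

A row without large entries contributes the eigenvalue $g$ to $M^\circ$. A group consisting of one entry $(i,j)$ contributes
$$
\frac{g+\xi_{ij}^2\Theta_{jj}}{1+\xi_{ij}^2}.
$$
The expected number of entries in all other groups is at most $p^{1+o(1)}\rho_a^2$, which is $o(n\rho)$ by (2.4).

Fix $t$ close to one, so that $t-g$ is bounded away from zero and has the sign of $\beta$. The displayed eigenvalue and $g$ lie strictly on opposite sides of $t$ exactly when $c_j(t)Z_{ij}^2>p$, where
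$$
c_j(t)=\Big[\frac{\sigma_{jj}(\Theta_{jj}-t)}{t-g}\Big]_+\le C.
$$
For large $n$, every entry satisfying this inequality is large. Hence
$$
\operatorname{neg}(tI-M^\circ)-n\mathbf 1\{\beta<0\}=\operatorname{sgn}\beta\cdot\#\{(i,j):c_j(t)Z_{ij}^2>p\}+o_P(n\rho).
$$
If $\beta<0$, the inequality inside the count is non-strict, which does not affect what follows.

The count is a sum of independent indicators. By the uniform convergence theorem for regularly varying functions (Bingham, Goldie and Teugels, 1989, Theorem 1.5.2), its mean is
$$
n\rho\Big(\frac1p\sum_jc_j(t)^{\alpha/2}+o(1)\Big).
$$
Its variance is $O(n\rho)$, and $n\rho\to\infty$ because $\alpha<4$. Apply Chebyshev's inequality and Theorem 3.1, and let $t\to1$ from both sides. Since $c_j(1)=[\beta\sigma_{jj}(\Theta_{jj}-1)]_+$, the theorem follows. ∎

### D.2. Proof of Theorem 3.4

(i) W.h.p. the columns in $J_0$ contain no large entry. Consider a group, and let $J$ list the columns of its entries, with repetitions. For a vector $w$ indexed by the rows of the group, put
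$$
w_i'=\frac{w_i}{\sqrt{1+\|\xi_i\|^2}},\qquad w''_{(i,j)}=w_i'\xi_{ij},
$$
where $(i,j)$ runs over the entries of the group. Then
$$
w^\top M^\circ w=g\|w'\|^2+w''^\top\Theta_Jw'',\qquad\|w\|^2=\|w'\|^2+\|w''\|^2 .
$$
The list $J$ has length at most $k$, so $\Theta_J$ is a principal submatrix of the matrix of a $k$-tuple. Also $g$ is within $o(1)$ of $[\theta^-,\theta^+]$, because it is a weighted average in which $J_0$ has weight $o(1)$. Thus the spectrum of $M^\circ$ lies within $o(1)$ of $[\theta^-,\theta^+]$.

Now let $z$ be bounded and at distance at least $\varepsilon/2$ from $\mathcal S\cup\mathcal O$. By continuity, either $\theta^+<1$ throughout $[z-\varepsilon/4,z+\varepsilon/4]$, or $\theta^->1$ throughout it. The inequalities (2.2) pass to every $\Theta_J$ and to $g$. They show that $\theta^+(z)\le1-c$ in the first case and $\theta^-(z)\ge1+c$ in the second. Theorem 3.1 gives $N(z)=N_0(z)$ w.h.p.

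The bound $\|\Pi(z)\|\le1/\operatorname{dist}(z,\mathcal S)$ shows that $\mathcal O$ is uniformly bounded. Apply the previous paragraph to the admissible points of a finite grid of mesh $\varepsilon/2$ that extends beyond $\mathcal S\cup\mathcal O$. The function $N$ is monotone, while $N_0$ is constant on gaps and vanishes above $\mathcal S$. This proves (i).

(ii) By a finite net, it suffices to treat a deterministic $z\in\mathcal O\cap\mathcal D_\eta$. Let $\theta=\theta^+(z)$ if $g<1$, and $\theta=\theta^-(z)$ if $g>1$. Then $1$ lies between $g$ and $\theta$.

Given a small $\varepsilon'>0$, we can choose $s$ in a fixed compact subset of $(0,\infty)$ such that
$$
\Big|\frac{g+s\theta}{1+s}-1\Big|\le\varepsilon'.
$$
By (d), there are $p^{1-o(1)}$ disjoint tuples $J$ for which $\Theta_J$ has an eigenvalue $\theta+o(1)$.

For such a tuple, let $\mathcal A_J$ be the following event. Its columns contain exactly $k$ large entries, in distinct rows and with the multiplicities prescribed by $J$, and each satisfies $|\xi_{ij}^2/s-1|\le\varepsilon'$. These events are independent, and $P(\mathcal A_J)\asymp\rho^k$ by regular variation.

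Given $\mathcal A_J$, the probability that another large entry is linked to one of these $k$ entries is $O(\rho_a\log^2n)=o(1)$. Chebyshev's and Markov's inequalities therefore give, w.h.p., at least $p^{1-o(1)}\rho^k\ge p^r$ tuples for which $\mathcal A_J$ occurs and the $k$ entries form a whole group.

Up to conjugation by a diagonal matrix of signs, the corresponding block of $M^\circ$ is
$$
\frac{gI+s\Theta_J}{1+s}+O(\varepsilon').
$$
It has an eigenvalue within $C\varepsilon'$ of one. Corollary 3.2 completes the proof when $\varepsilon'$ is small. ∎

### D.3. Proof of Corollary 3.5

Take $J_0=\{j:|e_j|>1/\log p\}$. On $\mathcal D_\eta$, the matrix $\Sigma\Pi$ is a linear combination of $I$ and $ee^\top$ with bounded coefficients. Hence $\Theta_{jl}=g\mathbf 1\{j=l\}+o(1)$ uniformly outside $J_0$. For $k\ge1$, condition (d) follows, and $\theta^+=kg+o(1)$ when $g>0$.

In Lemma A.3, $z_n(1+s)\to\psi(s)$ together with its derivative, locally uniformly for $s>\sqrt y$ with $s\ne\omega$. For these $s$, the point $z=\psi(s)$ therefore lies in some $\mathcal D_\eta$ for large $n$. Moreover,
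$$
\frac z{\beta(z)}\to1+s,\qquad g(z)\to\frac y{s+y},\qquad\operatorname{neg}\Pi(z)=\mathbf 1\{s<\omega\}\ \text{ for large }n.
$$
Note that $ky/(s+y)>1$ exactly when $s<(k-1)y$. We obtain three conclusions.

- If $s>\max\{\omega,\omega_c\}$, Theorem 3.4(i) gives $N(\psi(s))=0$ w.h.p.
- If $\sqrt y<s<\omega$, Theorem 3.1 gives $N(\psi(s))\ge1$ w.h.p.
- If $\sqrt y<s<(k-1)y$ and $s\ne\omega$, Theorem 3.4(ii) gives eigenvalues in every fixed neighborhood of $\psi(s)$ w.h.p.

The LSD of $B$ is the standard MP law (Chen and Wang, 2025), so also $\lambda_{\max}(B)\ge\psi(\sqrt y)-o_P(1)$. Together these facts give
$$
\lambda_{\max}(B)\to\Lambda(\omega):=\psi(\max\{\omega,\omega_c\}).
$$

For the eigenvector, take a small $\varepsilon$ of either sign and put $P_\varepsilon=(I+\varepsilon ee^\top)^{1/2}$. The vectors $P_\varepsilon X_i$ follow the same model with spike $\omega+\varepsilon(1+\omega)$.

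By (A.1), $\max_i(e^\top x_i)^2/p\to0$ in probability. Hence $\|P_\varepsilon x_i\|^2=p(1+o_P(1))$ uniformly in $i$, and
$$
\lambda_{\max}(P_\varepsilon BP_\varepsilon)\to\Lambda(\omega+\varepsilon(1+\omega)).
$$
On the other hand,
$$
\lambda_{\max}(P_\varepsilon BP_\varepsilon)=\lambda_{\max}(B^{1/2}P_\varepsilon^2B^{1/2})\ge\lambda_{\max}(B)\big(1+\varepsilon(e^\top\hat e)^2\big).
$$
Let $n\to\infty$, and then let $\varepsilon\to0$ from both sides. For $\omega\ne\omega_c$ we obtain
$$
(e^\top\hat e)^2\to\frac{(1+\omega)\Lambda'(\omega)}{\Lambda(\omega)},
$$
which is the stated limit. ∎
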